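\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][]{\par\noindent{\bf Proof#1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Sharp damping thresholds for the convergence of Gauss-Newton methods\\ in tame composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the damping of a Gauss-Newton descent method may vanish if its bounded sequences are to converge on every tame problem, however singular. For the Levenberg-Marquardt rule $\mu_k=\|F(x_k)\|^\delta$, convergence holds for all real analytic or definable systems if and only if $\delta\le 2$. The same threshold governs polyhedral inclusions, while for general convex inclusions it drops to $1$. Above the exponent $2$, and in particular without damping, the iterates can follow a prescribed polynomial dynamical system while the residual decreases geometrically. We also find the dividing line between the gain ratio updates that converge on consistent systems and those that can cycle. The convergence proofs rest on a \L ojasiewicz-type inequality for maps, which bounds the value function of the subproblem uniformly in the damping.
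\end{abstract}

\end{frontmatter}

\begin{figure}[t!]
\centering
\fbox{\begin{minipage}{13.5cm}
\begin{center}{\bf Composite Gauss-Newton with variable damping}\end{center}
Given $x_0\in D$, $\sigma\in(0,1)$ and $\tau>1$, with $p_\mu$ and $\Delta_\mu$ as in \eqref{eq:defs}, repeat for $k=0,1,\ldots$
\begin{equation}\label{eq:algo}
\begin{array}{ll}
\text{\bf Step 1.}&\text{Stop if $x_k$ is critical. Otherwise pick $\hat\mu_k>0$ and set $(\mu_k,t_k)=(\hat\mu_k,1)$.}\\[2pt]
\text{\bf Step 2.}&\text{While } f\big(x_k+t_k(p_{\mu_k}(x_k)-x_k)\big)>f(x_k)-\sigma t_k\Delta_{\mu_k}(x_k),\\
&\qquad\text{perform either }\ \mu_k\leftarrow\tau\mu_k\ \text{ or }\ t_k\leftarrow t_k/\tau.\\[2pt]
\text{\bf Step 3.}&x_{k+1}\leftarrow x_k+t_k(p_{\mu_k}(x_k)-x_k).
\end{array}
\end{equation}
\end{minipage}}
\end{figure}

\section{Introduction}

Gauss-Newton methods minimize $g(F(x))$, with $g$ convex, by linearizing $F$ and damping the step with a proximal term of weight $\mu_k$. Convergence of their iterates has been approached from two sides. The first assumes that the solution is regular. Burke and Ferris \cite{BF} need no damping under sharpness and a constraint qualification. For least squares under an error bound, quadratic convergence holds with $\mu_k=\|F(x_k)\|^2$ \cite{YF}, and with $\mu_k=\|F(x_k)\|^\delta$ for $\delta\in[1,2]$ \cite{FY}; see the survey \cite{FIS}.

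The second side assumes only that the data are tame, for instance semi-algebraic, and uses the Kurdyka-\L ojasiewicz (KL) inequality \cite{Kurdyka,AMA,ABS}. With the value function technique of \cite{BP}, Pauwels \cite{Pauwels} proved that the composite Gauss-Newton iterates either converge or go to infinity, for all definable problems with $F$ of class $\mathcal C^2$. His theorem requires $\mu_k\ge\mu_0>0$. It therefore excludes the methods of \cite{BF,YF,FY}, and the usual adaptive updates of the damping \cite{Marquardt,MNT}.

Vanishing damping at singular solutions has been studied under H\"olderian error bounds and \L ojasiewicz inequalities \cite{AAFV,AFV,Jin,SRA}. In the local convergence results of \cite{AAFV,SRA}, the admissible $\delta$ depend on the exponent of the singularity and shrink to zero as it worsens. Truong \cite{Truong} leaves open the convergence of a backtracking Levenberg-Marquardt method under a \L ojasiewicz inequality. On the negative side, Mascarenhas \cite{Mascarenhas} built a divergent Gauss-Newton sequence, using data of finite smoothness and step sizes tending to zero. As far as we know, it was undecided whether the classical choice $\delta=2$ gives convergent iterates on every polynomial system, and whether any exponent fails to.

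We answer these questions for the composite model. Let $g=\dist(\cdot,C)^q$ with $C$ convex and $q\ge1$, and take the damping $\dist(F(x_k),C)^\delta$. On semi-algebraic or real analytic problems, convergence of all bounded sequences is guaranteed
\begin{itemize}\itemsep0em
\item over the class of polyhedral sets $C$, if and only if $\delta\le q$;
\item over the class of all semi-algebraic closed convex sets $C$, if and only if $\delta\le q-1$.
\end{itemize}
For $q=2$, both endpoints of the interval $[1,2]$ of \cite{YF,FY} are thus exact thresholds. For $q=1$, the convergence statement of \cite{Pauwels} extends to $\mathcal C^1$ maps, and its lower bound on $\mu_k$ cannot be replaced by any positive power of the residual. The undamped method of \cite{BF} fails on two polynomial equations in two unknowns. As an application, we show that Nielsen's update of the damping \cite{MNT} gives convergence whenever the iterates are bounded and the residual tends to zero, whereas Marquardt's division by ten \cite{Marquardt} can cycle.

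The main new tool is an inequality for maps, Lemma~\ref{lem:poly}. In its simplest form, it states that near a zero of a real analytic map $F$ there is $\alpha>0$ such that each $x$ admits a step $d$ with
\[
\|d\|\le\|F(x)\|^{\alpha},\qquad \|F(x)+\nabla F(x)d\|\le\|F(x)\|^{1+\alpha}.
\]
No assumption is made on the rank of $\nabla F$. As in \cite{BP,Pauwels}, the value function is the central object, but we never differentiate it. We estimate it along a definable curve of worst points, a device that comes from \cite{Kurdyka} (see also the talwegs of \cite{BDLM}). Our first counterexample borrows from \cite{Dai,Mascarenhas} the idea of interpolating along a periodic pattern. The second is inspired by the spiraling gradient curves of degenerate metrics \cite{Grandjean}.

Section~\ref{sec:setting} states the results, and Section~\ref{sec:prelim} collects the background. Section~\ref{sec:value} establishes the estimates on the value function. The theorems are proved in Sections~\ref{sec:proofMain} to~\ref{sec:proofGain}.

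\section{Problem setting and main results}\label{sec:setting}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in D}\ f(x):=g(F(x)),\qquad g=G^q .
\end{equation}
We call $r(x)=G(F(x))$ the \emph{residual}, so that $f=r^q$, and we agree that $r^0=1$.

\begin{assumption}\label{ass:1}
The map $F\colon\RR^n\to\RR^m$ is $\mathcal C^1$, the function $G\colon\RR^m\to\RR$ is convex, and the set $D\subset\RR^n$ is nonempty, closed and convex. We have $q\ge1$, and $G\ge0$ if $q>1$. One o-minimal structure on the real field contains $G$, $D$ and the restriction of $F$ to every closed ball.
\end{assumption}

For $q=1$ this contains the model of \cite{Pauwels}. The next assumption describes systems of nonlinear equations and inequalities under linear constraints. It is in force only where stated.

\begin{assumption}\label{ass:2}
The set $D$ is a polyhedron. There are a nonempty polyhedron $C\subset\RR^m$ and $\gamma\ge1$ such that $\gamma^{-1}\dist(\cdot,C)\le G\le\gamma\dist(\cdot,C)$. If $q<2$, the o-minimal structure is polynomially bounded.
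\end{assumption}

Least squares correspond to $G=\|\cdot\|$, $q=2$ and $D=\RR^n$. The requirements on the structure are met whenever $G$ and $D$ are semi-algebraic and $F$ is semi-algebraic or real analytic.

Let $h(x,y)=g(F(x)+\nabla F(x)(y-x))$. For $x\in D$ and $\mu>0$, the iteration map, the value function and the gap are
\begin{equation}\label{eq:defs}
\begin{gathered}
p_\mu(x)=\argmin_{y\in D}\Big\{h(x,y)+\frac\mu2\|y-x\|^2\Big\},\qquad
V_\mu(x)=\min_{y\in D}\Big\{h(x,y)+\frac\mu2\|y-x\|^2\Big\},\\
\Delta_\mu(x)=f(x)-V_\mu(x).
\end{gathered}
\end{equation}
Scheme \eqref{eq:algo} may backtrack on the damping, on the step size, or on both. If it stops, the sequence is regarded as constant from then on.

\begin{lemma}\label{lem:wellDefined}
Under Assumption~\ref{ass:1}, Step 2 always terminates. Each iteration thus provides $\mu_k\ge\hat\mu_k$ and $t_k\in(0,1]$ with
\begin{equation}\label{eq:descent}
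x_{k+1}=x_k+t_k(p_{\mu_k}(x_k)-x_k)\in D,\qquad f(x_{k+1})\le f(x_k)-\sigma t_k\Delta_{\mu_k}(x_k).
\end{equation}
\end{lemma}

\begin{theorem}[Convergence]\label{th:main}
Let Assumption~\ref{ass:1} hold. Set $\delta_*=q$ if Assumption~\ref{ass:2} holds, and $\delta_*=q-1$ otherwise. Suppose that, for some $c>0$,
\[
\hat\mu_k\ge c\,r(x_k)^{\delta_*}\quad\text{for all }k.
\]
Then one of the following occurs.
\begin{itemize}\itemsep0em
\item $\|x_k\|\to+\infty$.
\item $\sum_k\|x_{k+1}-x_k\|<+\infty$, so $x_k$ converges. If $\{\hat\mu_k\}$ is bounded, the limit is a critical point of \eqref{eq:problem}.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:general}\rm
Since $r(x_k)$ is nonincreasing, the theorem covers $\hat\mu_k=c\,r(x_k)^\delta$ for every $\delta\in[0,\delta_*]$. The alternative between divergence to infinity and finite length is proved for any sequence satisfying \eqref{eq:descent} and $\mu_k\ge c\,r(x_k)^{\delta_*}$. Condition \eqref{eq:descent} is implied by the test of \cite{Pauwels}, by Armijo's rule, and by the gain ratio test below.
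\end{remark}

The next two theorems show that neither value of $\delta_*$ can be increased. In the first one, $p_0(x)$ denotes the Newton iterate $x-\nabla F(x)^{-1}F(x)$. The case $n=2$, in which $T$, $W$ and $w$ are absent, is allowed.

\begin{theorem}[Arbitrary dynamics above $q$]\label{th:universal}
Let $n\ge2$, $G=\|\cdot\|$, $D=\RR^n$ and $\delta>q\ge1$. Fix $M,\varepsilon>0$ and $\kappa\in(0,1)$. Let $T\colon\RR^{n-2}\to\RR^{n-2}$ be a polynomial map and $W$ a nonempty bounded open set with $T(\overline W)\subset W$. There exist a polynomial map $F\colon\RR^n\to\RR^n$ and a nonempty bounded open set $U\subset\RR\times\RR\times W$, on which $F\ne0$ and $\nabla F$ is invertible, with the following properties.
\begin{enumerate}\itemsep0em
\item If $x\in U$ and $0\le\mu\le Mr(x)^\delta$, then $p_\mu(x)\in U$ and $|r(p_\mu(x))/r(x)-\kappa|\le\varepsilon$.
\item Let $x_0\in U$ and $x_{k+1}=p_{\mu_k}(x_k)$ with $0\le\mu_k\le Mr(x_k)^\delta$, and write $x_k=(z_k,v_k,w_k)$. Then $v_k$ changes sign at every step, and $z_k$, $|v_k|-1$ and $w_{k+1}-T(w_k)$ tend to zero geometrically. In particular, $x_k$ does not converge.
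\item If in addition $v_0=1$ and $\mu_k=0$ for all $k$, then $w_{k+1}=T(w_k)$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Choose $(\kappa+\varepsilon)^q\le1-\sigma$. Since $\Delta_\mu\le f$, scheme \eqref{eq:algo} with $x_0\in U$ and $\hat\mu_k\le Mr(x_k)^\delta$ never backtracks, and it produces these sequences. Taking for $D$ a box containing $U$ leaves them unchanged, so compactness does not help. Replacing $F(x)$ by $F(Kx)$ with $K$ large makes all Newton steps shorter than any given radius. The example therefore also applies to the line search method of \cite{BF}, and to trust region Gauss-Newton methods that do not reduce the radius after a successful step.
\end{remark}

\begin{theorem}[Spirals above $q-1$]\label{th:spiral}
On symmetric $3\times3$ matrices, let $G(Y)=\max\{0,\lambda_{\max}(Y)\}$, the distance to the negative semidefinite cone in the spectral norm. Let $D=\RR^2$, $q\ge1$, $\delta>q-1$ and $M>0$. There exist a polynomial map $F$ and $\eta>0$ with the following property. If $1<\|x_0\|^2<1+\eta$ and $\hat\mu_k\le Mr(x_k)^\delta$ for all $k$, then scheme \eqref{eq:algo} never backtracks, $r(x_k)\to0$, $\|x_k\|\to1$, and every point of the unit circle is an accumulation point of $\{x_k\}$.
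\end{theorem}

In practice the damping is often driven by the \emph{gain ratio}. We consider least squares and, at a noncritical $x_k$, put
\begin{equation}\label{eq:gain}
y_k=p_{\mu_k}(x_k),\qquad \rho_k=\frac{f(x_k)-f(y_k)}{f(x_k)-h(x_k,y_k)}.
\end{equation}
If $\rho_k\ge\sigma$, the step is accepted: $x_{k+1}=y_k$ and $\mu_{k+1}=u(\rho_k)\mu_k$. Otherwise $x_{k+1}=x_k$ and the damping is increased in any way. The function $u\colon[\sigma,+\infty)\to(0,+\infty)$ is nonincreasing, and constant on $[1,+\infty)$.

\begin{theorem}[Gain ratio updates]\label{th:gain}\hfill
\begin{enumerate}\itemsep0em
\item Suppose that $\inf_{\sigma\le\rho\le1}\{u(\rho)-(1-\rho)\}>0$. Then, under Assumption~\ref{ass:1}, every bounded sequence of iterates with $F(x_k)\to0$ has finite length.
\item Suppose that $u(\rho)<1-\rho$ for some $\rho\in[\sigma,1)$. Then there are a polynomial map $F\colon\RR^2\to\RR^2$ and a nonempty open set of pairs $(x_0,\mu_0)$ for which $x_k$ is bounded, $F(x_k)\to0$, and $x_k$ does not converge.
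\item Suppose that $u(1)<1$. Then there are a polynomial map $F\colon\RR^3\to\RR^4$ and a nonempty open set of pairs $(x_0,\mu_0)$ for which $x_k$ is bounded, $\|F(x_k)\|\to1$, and $x_k$ does not converge.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Item 1 covers Nielsen's update $u(\rho)=\max\{1/3,1-(2\rho-1)^3\}$, as well as the rule that divides $\mu_k$ by $3$ only when $\rho_k>3/4$ \cite{MNT}. Marquardt's update $u\equiv1/10$, taken here without diagonal scaling, falls under item 2 as soon as $\sigma<9/10$. By item 3, every rule that can decrease the damping fails on some problem with nonzero residual. By Remark~\ref{rem:general}, the safeguard $\mu_k\ge c\|F(x_k)\|^2$ repairs all of them.
\end{remark}

\section{Notations and preliminary results}\label{sec:prelim}

\subsection{Notations}

Norms and distances are Euclidean unless stated otherwise, and $\nabla F$ is the Jacobian matrix. We write $[a<r<b]$ for $\{x:\ a<r(x)<b\}$, and similarly for level sets. A point $x\in D$ is \emph{critical} if $0\in\nabla F(x)^T\partial g(F(x))+N_D(x)$, where $N_D$ is the normal cone.

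\subsection{Results from convex analysis}

The functions $G$ and $g$ are convex and finite, hence Lipschitz on bounded sets. By the calculus of convex subdifferentials, $x$ is critical exactly when it minimizes $h(x,\cdot)$ over $D$ \cite[Sections 10 and 23]{Rockafellar}. Polyhedrality enters through Hoffman's bound.

\begin{lemma}[\cite{Hoffman}]\label{lem:hoffman}
Let $a_1,\ldots,a_j$ be affine functions such that $P=\{y:\ a_i(y)\le0\text{ for all }i\}$ is nonempty. There is $K>0$ such that $\dist(y,P)\le K\max\{0,a_1(y),\ldots,a_j(y)\}$ for all $y$.
\end{lemma}

\subsection{Results from geometry}

We use the following standard facts on o-minimal structures \cite{Coste,DM}. Definability is preserved by composition, differentiation and partial minimization. A definable subset of $\RR$ is a finite union of points and intervals. A definable real function on $(0,\eta)$ is $\mathcal C^1$ and monotone once $\eta$ is decreased (\emph{monotonicity theorem}). A definable family of nonempty sets has a definable selection (\emph{definable choice}). A structure is \emph{polynomially bounded} if each definable function on $\RR$ grows at most polynomially at $+\infty$. The globally subanalytic sets form such a structure. It contains the semi-algebraic sets and the restrictions of real analytic maps to closed balls.

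\begin{definition}\rm
A \emph{gauge} is a positive, nonincreasing, integrable and definable function $\ell$ on some interval $(0,\eta)$.
\end{definition}

The primitive of a gauge plays the role of the desingularizing function in the KL inequality. Note that $s\ell(s)\le\int_0^s\ell\to0$ as $s\downarrow0$. Positive multiples and finite maxima of gauges are gauges. We freely decrease $\eta$ in what follows.

\begin{lemma}\label{lem:speed}\hfill
\begin{enumerate}\itemsep0em
\item If $y\colon(0,\eta)\to\RR^j$ is bounded and definable, there is a gauge $\ell$ with $\|y'(s)\|\le\ell(s)$ for small $s$.
\item In a polynomially bounded structure, every gauge satisfies $\ell(s)\le s^{\alpha-1}$ for small $s$, for some rational $\alpha\in(0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Near $0$, each coordinate $y_i$ is $\mathcal C^1$, monotone and bounded, so $|y_i'|$ is integrable. The function $|y_i'|$ is also monotone near $0$. Hence either $1+|y_i'|$ is a gauge, or $|y_i'|$ is bounded by a constant.

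2. The function $e(s)=s\ell(s)$ is definable, positive and tends to $0$, so it is continuous and increasing near $0$. Polynomial boundedness gives $e^{-1}(t)\ge t^N$ for some integer $N\ge1$ and all small $t$. Thus $e(s)\le s^{1/N}$.
\end{proof}

\begin{lemma}[Curve of worst points]\label{lem:curve}
Let $S$ be compact and definable, let $r$ be continuous and definable on $S$, and let $\bar r\in\RR$. Let $\Psi$ be real valued, definable and lower semicontinuous on $S\cap[r>\bar r]$. There is $\eta>0$ such that either $S\cap[\bar r<r<\bar r+\eta]$ is empty, or there is a definable $\mathcal C^1$ curve $x\colon(0,\eta)\to S$ such that $x(s)$ minimizes $\Psi$ over $S\cap[r=\bar r+s]$ for each $s$.
\end{lemma}
\begin{proof}
The set of $s>0$ for which $S\cap[r=\bar r+s]$ is nonempty is definable. It therefore misses or contains some interval $(0,\eta)$. In the second case $\Psi$ attains its minimum on each of these compact sets. Apply definable choice and then the monotonicity theorem.
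\end{proof}

\section{Value function and fundamental properties}\label{sec:value}

Assumption~\ref{ass:1} holds throughout this section. We begin with classical consequences of convexity. The quantity $\mu\Delta_\mu$ and its monotonicity appear, for the proximal gradient method, in \cite{KNS}.

\begin{lemma}\label{lem:basic}
Let $x\in D$, $\mu>0$ and $d=p_\mu(x)-x$.
\begin{enumerate}\itemsep0em
\item $\Delta_\mu(x)\ge\frac\mu2\|d\|^2$. Consequently, if $\mu\Delta_\mu(x)\ge a>0$, then $\|d\|\le\sqrt{2/a}\;\Delta_\mu(x)$.
\item As functions of $\mu$, $\Delta_\mu(x)$ is nonincreasing and $\mu\Delta_\mu(x)$ is nondecreasing.
\item $\Delta_\mu$ is lower semicontinuous on $D$ and vanishes exactly at the critical points.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The function minimized in \eqref{eq:defs} is $\mu$-strongly convex and equals $f(x)$ at $y=x$. This gives the first claim, which can be rewritten as $\|d\|^2\le2\Delta_\mu(x)^2/(\mu\Delta_\mu(x))$ when $\Delta_\mu(x)>0$.

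2. The first claim is clear. For $0<\nu\le\mu$, use $y=x+\frac\nu\mu(p_\nu(x)-x)$ as a competitor in \eqref{eq:defs}. Convexity of $h(x,\cdot)$ yields $\Delta_\mu(x)\ge\frac\nu\mu\Delta_\nu(x)$.

3. $\Delta_\mu$ is a supremum of continuous functions of $x$. It vanishes if and only if $p_\mu(x)=x$. The proximal term has zero gradient at $y=x$, so this means that $x$ minimizes $h(x,\cdot)$ over $D$.
\end{proof}

\begin{lemma}\label{lem:accept}
Let $\bar x\in D$ be noncritical and let $\nu>0$. There are $a,b>0$ such that, for all $x\in D$ near $\bar x$ and all $\mu\ge\nu$, we have $\mu\Delta_\mu(x)\ge a$ and
\[
f(x+t(p_\mu(x)-x))\le f(x)-\sigma t\Delta_\mu(x)\quad\text{whenever } t\in(0,1]\text{ and } t/\mu\le b.
\]
\end{lemma}
\begin{proof}
The constant $a$ is provided by items 2 and 3 of Lemma~\ref{lem:basic}. Put $d=p_\mu(x)-x$. For $x$ near $\bar x$, the subgradients of $h(x,\cdot)$ at $x$ are bounded by some $K$. Hence $\frac\mu2\|d\|^2\le f(x)-h(x,x+d)\le K\|d\|$, and $\|td\|\le2Kt/\mu$. Since $F$ is $\mathcal C^1$ and $g$ is locally Lipschitz, there is $b>0$ such that $t/\mu\le b$ implies
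\[
f(x+td)\le h(x,x+td)+(1-\sigma)\sqrt{a/2}\;t\|d\|.
\]
The first term on the right is at most $f(x)-t\Delta_\mu(x)$ by convexity. The second is at most $(1-\sigma)t\Delta_\mu(x)$ by Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[ of Lemma~\ref{lem:wellDefined}]
Each pass through the loop divides $t_k/\mu_k$ by $\tau$. Apply Lemma~\ref{lem:accept} with $\bar x=x_k$ and $\nu=\hat\mu_k$.
\end{proof}

In the rest of the section, $S$ is the intersection of $D$ with a closed ball and $c>0$. The number $\bar r$ is real, and nonnegative if $G\ge0$. We abbreviate
\[
H(x,y)=G(F(x)+\nabla F(x)(y-x)),\quad\text{so that } h=H^q.
\]
The next two statements are vacuous in the first alternative of Lemma~\ref{lem:curve}, which we disregard. In the first of them, definability of $\nabla F$ replaces a bound on second derivatives.

\begin{lemma}\label{lem:general}
There is a gauge $\ell$ on some $(0,\eta)$ such that, for all $x\in S\cap[\bar r<r<\bar r+\eta]$ and all $\mu\ge c\,r(x)^{q-1}$,
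\[
\mu\Delta_\mu(x)\ge\left(\frac{r(x)^{q-1}}{\ell(r(x)-\bar r)}\right)^2 .
\]
\end{lemma}
\begin{proof}
Consider the gap associated with $G$,
\[
\Gamma(x)=\max_{y\in D}\Big\{r(x)-H(x,y)-\frac c2\|y-x\|^2\Big\}\ge0 .
\]
It is definable and lower semicontinuous on $S$. Let $x(s)$ be the curve given by Lemma~\ref{lem:curve} for $\Psi=\Gamma$. By Lemma~\ref{lem:speed}, one gauge $\ell_0$ bounds the speeds of both bounded curves $x(s)$ and $\nabla F(x(s))$. For $0<t\le s/2$, the point $y=x(s-t)\in D$ satisfies $r(y)=r(x(s))-t$ and $\|y-x(s)\|\le t\ell_0(s/2)$. Moreover,
\[
\big\|F(y)-F(x(s))-\nabla F(x(s))(y-x(s))\big\|
\le\int_{s-t}^s\|\nabla F(x(v))-\nabla F(x(s))\|\,\|x'(v)\|\,dv\le t^2\ell_0(s/2)^2 .
\]
As $G$ is Lipschitz on bounded sets, there is $K>0$, independent of $s$ and $t$, such that $\Gamma(x(s))\ge t-Kt^2\ell_0(s/2)^2$. The choice $t=\min\{s/2,\,1/(2K\ell_0(s/2)^2)\}$ gives $\Gamma(x(s))\ge t/2$. Since $x(s)$ minimizes $\Gamma$ on its level, every $x\in S\cap[r=\bar r+s]$ satisfies
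\[
c\,\Gamma(x)\ge\ell(s)^{-2},\qquad\text{where }\ \ell(s)=2c^{-1/2}\max\big\{s^{-1/2},\sqrt K\,\ell_0(s/2)\big\}\ \text{ is a gauge.}
\]

Fix such an $x$, put $\nu=c\,r(x)^{q-1}$, and let $y$ attain $\Gamma(x)$. Then $H(x,y)\le r(x)$, whence $f(x)-h(x,y)\ge r(x)^{q-1}(r(x)-H(x,y))$. It follows that $\Delta_\nu(x)\ge r(x)^{q-1}\Gamma(x)$. For $\mu\ge\nu$, Lemma~\ref{lem:basic} gives $\mu\Delta_\mu(x)\ge\nu\Delta_\nu(x)\ge r(x)^{2q-2}\,c\,\Gamma(x)$.
\end{proof}

We now come to the inequality for maps. It says that a short step removes almost all of the linearized residual.

\begin{lemma}\label{lem:poly}
Under Assumption~\ref{ass:2}, there is a gauge $\ell$ on some $(0,\eta)$ with the following property. Let $x\in S\cap[0<r<\eta]$ and $e=r(x)\,\ell(r(x))$. Then there is $y\in D$ such that
\begin{equation}\label{eq:map}
\|y-x\|\le e,\qquad H(x,y)\le e\,r(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:valueBound}
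V_\mu(x)\le\Big(f(x)+\frac\mu2\Big)e^2\qquad\text{for all }\mu>0 .
\end{equation}
\end{lemma}
\begin{proof}
On $S\cap[r>0]$, define $E(x)=\min_{y\in D}\max\{\|y-x\|,\,H(x,y)/r(x)\}$. This function is definable, and it is upper semicontinuous as an infimum of continuous functions. Lemma~\ref{lem:curve} provides a curve $x(s)$ that maximizes $E$ over $S\cap[r=s]$. To prove \eqref{eq:map}, it suffices to find a gauge $\ell$ with $E(x(s))\le s\ell(s)$.

Put $Y(s)=F(x(s))$ and follow the tangent of the curve down to the parameter value $0$:
\[
\tilde y(s)=x(s)-sx'(s),\qquad F(x(s))+\nabla F(x(s))(\tilde y(s)-x(s))=Y(s)-sY'(s).
\]
Describe $C$ and $D$ by finitely many affine inequalities $a\le0$. Set $b(s)=a(Y(s))$ for an inequality of $C$, and $b(s)=a(x(s))$ for an inequality of $D$. The value of $a$ at $Y(s)-sY'(s)$, respectively at $\tilde y(s)$, is
\[
b(s)-sb'(s)=-s^2\,\frac{d}{ds}\Big(\frac{b(s)}s\Big).
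\]
Because $\dist(Y(s),C)\le\gamma s$ and $x(s)\in D$, the definable function $b(s)/s$ is bounded above. If it is bounded near $0$, its derivative is dominated by a gauge, by Lemma~\ref{lem:speed}. If not, it tends monotonically to $-\infty$ as $s\downarrow0$, and its derivative is nonnegative. Hence there is a gauge $\ell_0$ such that $b(s)-sb'(s)\le s^2\ell_0(s)$ for all the inequalities. We may also require $\|x'(s)\|\le\ell_0(s)$.

By Lemma~\ref{lem:hoffman}, both $\dist(Y(s)-sY'(s),C)$ and $\dist(\tilde y(s),D)$ are $O(s^2\ell_0(s))$. Let $y(s)$ be the projection of $\tilde y(s)$ onto $D$. Projections are nonexpansive and $\nabla F$ is bounded on $S$, so
\[
\|y(s)-x(s)\|\le s\ell_0(s),\qquad H(x(s),y(s))=O(s^2\ell_0(s)).
\]
This proves \eqref{eq:map} with a multiple of $\ell_0$.

For \eqref{eq:valueBound}, decrease $\eta$ so that $e\le1$. It is enough to have $h(x,y)\le e^2f(x)$ in addition to \eqref{eq:map}. For $q\ge2$ this follows from \eqref{eq:map}. For $q<2$, Lemma~\ref{lem:speed} gives $\ell(s)\le s^{\alpha-1}$, and we replace $\ell$ by the gauge $s^{\alpha/2-1}$, with $\eta\le1$. For the new value of $e$, \eqref{eq:map} holds with $e^2$ in place of $e$. Hence $h(x,y)\le e^{2q}f(x)\le e^2f(x)$.
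\end{proof}

Together, the two lemmas bound the step by the gap, uniformly in the damping.

\begin{lemma}\label{lem:key}
Let $\delta_*$ be as in Theorem~\ref{th:main}. There is a gauge $\ell$ on some $(0,\eta)$ such that, for all $x\in S\cap[\bar r<r<\bar r+\eta]$ and all $\mu\ge c\,r(x)^{\delta_*}$,
\begin{equation}\label{eq:key}
\|p_\mu(x)-x\|\le\frac{\ell(r(x)-\bar r)}{r(x)^{q-1}}\;\Delta_\mu(x).
\end{equation}
\end{lemma}
\begin{proof}
If $\delta_*=q-1$, combine Lemma~\ref{lem:general} with item 1 of Lemma~\ref{lem:basic}. If $\delta_*=q$ and $\bar r>0$, then $\mu\ge c\bar r\,r(x)^{q-1}$, and the same argument applies with $c\bar r$ in place of $c$.

There remains the case $\delta_*=q$ and $\bar r=0$, where $\mu\ge cf(x)$. Take $\ell$ and $e$ from Lemma~\ref{lem:poly}, with $\eta$ so small that $e\le1/2$. Put $d=p_\mu(x)-x$. Since $h\ge0$, we have $\frac\mu2\|d\|^2\le V_\mu(x)$, and \eqref{eq:valueBound} gives
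\[
\|d\|\le Ke,\qquad K=\sqrt{1+2/c}.
\]
For $\nu=f(x)/e^2$, \eqref{eq:valueBound} also gives $\Delta_\nu(x)\ge f(x)/4$. We conclude with Lemma~\ref{lem:basic}.
\begin{itemize}\itemsep0em
\item If $\mu\le\nu$, then $\Delta_\mu(x)\ge f(x)/4$, so $\|d\|\le4Ke\,\Delta_\mu(x)/f(x)$.
\item If $\mu\ge\nu$, then $\mu\Delta_\mu(x)\ge f(x)^2/(4e^2)$, so $\|d\|\le\sqrt8\,e\,\Delta_\mu(x)/f(x)$.
\end{itemize}
Since $e/f(x)=\ell(r(x))/r(x)^{q-1}$, inequality \eqref{eq:key} holds with the gauge $4K\ell$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proofMain}

Consider any infinite sequence satisfying \eqref{eq:descent} and $\mu_k\ge c\,r(x_k)^{\delta_*}$. Suppose that it has an accumulation point $\bar x$, and put $\bar r=r(\bar x)$. The sequence $r_k=r(x_k)$ is nonincreasing, so $s_k=r_k-\bar r$ decreases to $0$.

\paragraph{Finite length}
If $s_j=0$ for some $j$, then \eqref{eq:descent} forces $\Delta_{\mu_k}(x_k)=0$ for $k\ge j$, and the sequence is stationary at a critical point. Assume therefore that $s_k>0$ for all $k$. Let $S$ be the set of points of $D$ within distance $1$ of $\bar x$, and take $\ell$ and $\eta$ from Lemma~\ref{lem:key}. Whenever $x_k\in S$ and $s_k<\eta$,
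\begin{equation}\label{eq:length}
\|x_{k+1}-x_k\|
\overset{\eqref{eq:key}}\le\frac{\ell(s_k)}{r_k^{q-1}}\,t_k\Delta_{\mu_k}(x_k)
\overset{\eqref{eq:descent}}\le\frac{\ell(s_k)}\sigma\,\frac{r_k^q-r_{k+1}^q}{r_k^{q-1}}
\le\frac q\sigma\,\ell(s_k)(s_k-s_{k+1})
\le\frac q\sigma\int_{s_{k+1}}^{s_k}\ell .
\end{equation}
Choose $j$ such that $\|x_j-\bar x\|<1/2$, $s_j<\eta$ and $\frac q\sigma\int_0^{s_j}\ell<1/2$. If $x_j,\ldots,x_k$ lie in $S$, summing \eqref{eq:length} gives $\|x_{k+1}-x_j\|<1/2$, so $x_{k+1}\in S$. By induction, \eqref{eq:length} holds for all $k\ge j$. The sequence thus has finite length and converges to $\bar x$.

\paragraph{Criticality of the limit}
Let the sequence come from \eqref{eq:algo} with $\hat\mu_k\le M$, and suppose that $\bar x$ is not critical. If $\delta_*>0$, then $G\ge0$, and $0<\Delta_1(\bar x)\le f(\bar x)$ shows that $\bar r>0$. In all cases, $\hat\mu_k\ge\nu$ for some $\nu>0$. Take $a$ and $b$ from Lemma~\ref{lem:accept}. For large $k$, Step 2 ends with $t_k/\mu_k\ge\min\{1/M,b/\tau\}$. Therefore
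\[
f(x_k)-f(x_{k+1})\ge\sigma\,\frac{t_k}{\mu_k}\,\mu_k\Delta_{\mu_k}(x_k)\ge\sigma a\min\{1/M,b/\tau\}>0 .
\]
This contradicts the convergence of $f(x_k)$.\hfill$\Box$

\section{Proof of Theorem~\ref{th:universal}}

The variable $z$ will carry the decrease of the residual. The variable $v$ is a clock that jumps between $1$ and $-1$, and each jump applies $T$ to $w$.

\paragraph{The system}
Choose an integer $N\ge1$ with $N\delta/q\ge N+2$, and put $\theta=1-\kappa^{1/N}$. For $a\in\RR$, let $P_a$ be an even polynomial that agrees with $((1+v)/2)^a$ up to second order at $v=1$. A Taylor polynomial in the variable $v^2$ will do. With $A(v)=(1-v^2)/4$, define
\[
F(z,v,w)=\Big(z^NP_{1-N\theta}(v),\ \ z^{N+1}P_{1-(N+1)\theta}(v),\ \ z^{N+1}P_{-(N+1)\theta}(v)\,\big(w-A(v)T(w)\big)\Big),
\]
\[
U=\big\{(z,v,w):\ 0<z<\eta^2,\ \ \big||v|-1\big|<\eta,\ \ w\in W\big\}.
\]
Below, the constants in $O(\cdot)$ do not depend on $x\in U$, on the admissible $\mu$, or on the small number $\eta$.

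\paragraph{One step}
Let $x=(z,v,w)\in U$ and $e=||v|-1|$. Since $F$ is even in $v$, we may assume that $v>0$. Then
\[
P_a(v)=1+O(e),\qquad (1+v)\frac{P_a'(v)}{P_a(v)}=a+O(e^2),\qquad A(v)=O(e),\qquad (1+v)A'(v)=-1+O(e).
\]
In particular,
\begin{equation}\label{eq:residual}
r(x)=z^N(1+O(e+z)).
\end{equation}
Write a step as $d=(z\zeta,(1+v)\xi,\omega)$. Divide each of the three blocks of $F(x)+\nabla F(x)d$ by the factor $z^NP_a(v)$ or $z^{N+1}P_a(v)$ that appears in the corresponding block of $F$. The result is
\begin{align*}
R_1&=1+\xi+N(\zeta-\theta\xi)+O(e^2)\,\xi,\\
R_2&=1+\xi+(N+1)(\zeta-\theta\xi)+O(e^2)\,\xi,\\
R_3&=w+\omega+\xi\,T(w)+(N+1)(\zeta-\theta\xi)\,w+O(e)\,(1+|\zeta|+|\xi|+\|\omega\|).
\end{align*}
The map $(\zeta,\xi,\omega)\mapsto(R_1,R_2,R_3)$ is affine. For $e=0$ its linear part is block triangular, with an inverse bounded uniformly in $w\in W$. For small $\eta$, the inverse therefore exists and is bounded throughout $U$. Hence $\nabla F(x)$ is invertible and the Newton step $d^0$ is $O(1)$.

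Now let $d=p_\mu(x)-x$ with $0\le\mu\le Mr(x)^\delta$. Comparison with $d^0$ gives
\[
\|F(x)+\nabla F(x)d\|^q\le\frac\mu2\|d^0\|^2=O(z^{N\delta}).
\]
By the choice of $N$, the linearized residual is $O(z^{N+2})$. Thus $R_i=O(z)$ for each $i$, and $(\zeta,\xi,\omega)=O(1)$. From $R_2-R_1$ we get $\zeta-\theta\xi=O(e^2+z)$, and then from $R_1$ we get $\xi=-1+O(e^2+z)$. Using also $R_3$, the point $(z_+,v_+,w_+)=p_\mu(x)$ satisfies
\begin{equation}\label{eq:clock}
z_+=z\big(\kappa^{1/N}+O(e^2+z)\big),\qquad v_+=-1+O(e^2+z),\qquad w_+=T(w)+O(e+z).
\end{equation}

\paragraph{Conclusion}
On $U$ we have $e^2+z<2\eta^2$, and $T(\overline W)$ is a compact subset of $W$. For small $\eta$, item 1 therefore follows from \eqref{eq:residual} and \eqref{eq:clock}. Along a sequence, \eqref{eq:clock} shows that $v_k$ changes sign, that $z_k$ decreases geometrically, and that $e_{k+1}\le e_k/2+O(z_k)$. Hence $e_k$ and $w_{k+1}-T(w_k)$ also tend to zero geometrically, which is item 2. If $e=0$ and $\mu=0$, then the $R_i$ and all error terms vanish, so $v_+=-1$ and $w_+=T(w)$. This gives item 3.\hfill$\Box$

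\section{Proof of Theorem~\ref{th:spiral}}

The curvature of the semidefinite cone adds a quadratic term to the model. We arrange for this term to be a metric whose gradient curves are logarithmic spirals around the unit circle.

\paragraph{The matrix inequality}
Choose an integer $N\ge4$ with $N(\delta-q+1)\ge3$. For $x\in\RR^2$, let $x^\perp$ be the rotation of $x$ by $\pi/2$, and put $z=z(x)=\|x\|^2-1$ and $X(x)=zx$. Let $L(x)$ be the $2\times2$ matrix with rows $x^T$ and $(x+x^\perp)^T$. Define
\[
P(x)=L(x)\,\big[\,I_2\ \ \ {-X(x)}\,\big]\in\RR^{2\times3},\qquad F(x)=z^NI_3-P(x)^TP(x).
\]
The kernel of $P(x)$ contains $(X(x),1)$, so $r(x)=z^N$ when $z>0$. Since $\det L(x)=\|x\|^2$, the two singular values of $P(x)$ are bounded away from zero near the unit circle.

For small $z>0$, write a step as
\[
d=\tfrac12z^{N-1}\xi\,x+z^{N-2}\zeta\,x^\perp .
\]
The symbol $o(1)$ refers to $z\downarrow0$. It is uniform in the polar angle of $x$, in $\mu\in(0,Mr(x)^\delta]$, and in $(\xi,\zeta)$ ranging over any fixed bounded set.

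\paragraph{The model}
Let $P=P(x)$, and let $E=o(1)$ be the derivative of $P(\cdot)$ at $x$ in the direction $d$. Since $2\langle x,d\rangle=\|x\|^2z^{N-1}\xi$,
\[
F(x)+\nabla F(x)d=\big(z^N+N\|x\|^2z^{2N-2}\xi\big)I_3+B,\qquad B=-P^TP-P^TE-E^TP .
\]
Let $a$ be the unit vector along $(X(x),1)$. We claim that
\begin{equation}\label{eq:eigen}
\lambda_{\max}(B)=(1+o(1))\,\|Ea\|^2 .
\end{equation}
There is $\epsilon=o(1)$ such that $\|Eb\|\le\epsilon\|Pb\|$ for all $b\perp a$. The quadratic form of $B$ at $sa+b$ equals $-\|Pb\|^2-2\langle Pb,\,sEa+Eb\rangle$. On unit vectors it is at most
\[
-(1-2\epsilon)\|Pb\|^2+2\|Pb\|\,\|Ea\|\le\|Ea\|^2/(1-2\epsilon).
\]
For the lower bound, take $s=1$ and the vector $b\perp a$ with $Pb=-Ea$. Then $b=o(1)$ and the form is at least $(1-2\epsilon)\|Ea\|^2$. This proves \eqref{eq:eigen}.

Differentiating the identity $P(x)(X(x),1)=0$ gives $E\,(X(x),1)=-L(x)\nabla X(x)d$. Here
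\[
\nabla X(x)d=zd+2\langle x,d\rangle x=z^{N-1}\big(\xi x+\zeta x^\perp+o(1)\big).
\]
Thus $\|Ea\|^2=z^{2N-2}(\xi^2+(\xi+\zeta)^2+o(1))$, and
\[
\lambda_{\max}(F(x)+\nabla F(x)d)=z^N\Big(1+z^{N-2}\big(Q(\xi,\zeta)+o(1)\big)\Big),\qquad Q(\xi,\zeta)=N\xi+\xi^2+(\xi+\zeta)^2 .
\]
Put $\Sigma=qz^{Nq+N-2}$. By the choice of $N$, we have $\mu\|d\|^2=O(z^{N\delta+2N-4})=O(z\Sigma)$. Consequently,
\[
\Sigma^{-1}\Big(h(x,x+d)+\frac\mu2\|d\|^2-f(x)\Big)=Q(\xi,\zeta)+o(1).
\]
The left-hand side is convex in $(\xi,\zeta)\in\RR^2$ and converges uniformly on bounded sets to the strongly convex function $Q$. Its minimizer and its minimum therefore converge to those of $Q$, which are $(-N/2,N/2)$ and $-N^2/4$.

\paragraph{The trajectory}
Let $x_+=p_\mu(x)=x+d$ and $z_+=z(x_+)$. Since $\|d\|^2=O(z^{2N-4})=O(z^N)$,
\begin{equation}\label{eq:radius}
z_+=z+2\langle x,d\rangle+\|d\|^2=z-\big(N/2+o(1)\big)z^{N-1}.
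\end{equation}
It follows that $f(x)-f(x_+)=(N^2/2+o(1))\Sigma$, while $\Delta_\mu(x)=(N^2/4+o(1))\Sigma$. For small $z$, the point $x$ is thus noncritical and the full step passes the test of Step 2. In this step, the polar angle increases by
\begin{equation}\label{eq:angle}
\big(N/2+o(1)\big)z^{N-2}=(1+o(1))\log(z/z_+).
\end{equation}
For small $\eta$, \eqref{eq:radius} shows that $z(x_k)$ stays positive and decreases to $0$. By \eqref{eq:angle}, the increments of the polar angle are positive, tend to zero and have an infinite sum. Every point of the unit circle is therefore an accumulation point.\hfill$\Box$

\section{Proof of Theorem~\ref{th:gain}}\label{sec:proofGain}

\paragraph{Item 1}
We may assume that no iterate is critical and that infinitely many steps are accepted. We show that $m_k=\mu_k/f(x_k)$ is bounded away from zero. Choose $\beta\in(0,1]$ such that $u(\rho)\ge\max\{0,1-\rho\}+\beta$ for all $\rho\ge\sigma$. Apply \eqref{eq:valueBound} on a ball containing the sequence. For large $k$,
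\[
h(x_k,y_k)\le V_{\mu_k}(x_k)\le(1+m_k/2)\,e_k^2\,f(x_k),\qquad\text{with } e_k\to0 .
\]
Let $k$ be so large that $2e_k^2\le\beta$ as well. A rejected step does not decrease $m_k$. An accepted step with $m_k>1$ gives $m_{k+1}\ge\beta$. For an accepted step with $m_k\le1$, \eqref{eq:gain} and $0\le h(x_k,y_k)\le f(x_k)$ yield
\[
f(x_{k+1})=(1-\rho_k)f(x_k)+\rho_kh(x_k,y_k)\le\max\{0,1-\rho_k\}f(x_k)+h(x_k,y_k)\le u(\rho_k)f(x_k),
\]
so $m_{k+1}\ge m_k$. Hence $\inf_km_k>0$. The denominator in \eqref{eq:gain} is at least $\Delta_{\mu_k}(x_k)$, so the accepted steps satisfy \eqref{eq:descent} with $t_k=1$. Finite length follows from Section~\ref{sec:proofMain}, with $\delta_*=q=2$.

\paragraph{Item 2}
Choose $0<\varepsilon<\kappa$ and $\delta>2$ such that $u(\rho)<(\kappa-\varepsilon)^\delta$ and $(\kappa+\varepsilon)^2<1-\rho$. Take $F$ and $U$ from Theorem~\ref{th:universal}, with $n=q=2$ and $M=1$. Suppose that $x_k\in U$ and $0<\mu_k<r(x_k)^\delta$. Then $\rho_k\ge1-f(y_k)/f(x_k)>\rho$, so the step is accepted, $x_{k+1}\in U$, and
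\[
\mu_{k+1}\le u(\rho)\mu_k<(\kappa-\varepsilon)^\delta r(x_k)^\delta\le r(x_{k+1})^\delta .
\]
These open conditions thus pass from one iterate to the next, and Theorem~\ref{th:universal} gives the conclusion.

\paragraph{Item 3}
Choose $0<\varepsilon<\kappa$, $\delta>2$ and $\lambda$ such that $u(1)<(\kappa-\varepsilon)^\delta$ and $\kappa+\varepsilon<\lambda<1$. Let $F^0$ and $U$ be given by Theorem~\ref{th:universal}, with $n=q=2$ and $M=1$. For $(x,b)\in\RR^2\times\RR$, put
\[
F(x,b)=\big(F^0(x),\ b,\ 1-\lambda b^2/2\big).
\]
The subproblem splits into a problem in $x$ and a problem in $b$. As $(b,\mu)\to0$, the step in $b$ is
\[
d=-\frac{(1-\lambda)b+\lambda^2b^3/2}{1+\lambda^2b^2+\mu/2}=-(1-\lambda+o(1))\,b .
\]
The gain ratio is at least $1$ exactly when $h-f\ge0$ at the trial point. The last two components of $F$ contribute $(\lambda+o(1))d^2$ to this difference. If $x\in U$ and $\mu\le\|F^0(x)\|^\delta$, the block $F^0$ contributes at least $-\|F^0(x)\|^2$. Hence, for small $\eta>0$, the conditions
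\[
x\in U,\qquad 0<b<\eta,\qquad \|F^0(x)\|<\eta b,\qquad 0<\mu<\|F^0(x)\|^\delta
\]
imply a gain ratio of at least $1$. The step then multiplies $b$ by $\lambda+o(1)$, multiplies $\|F^0(x)\|$ by a factor in $[\kappa-\varepsilon,\kappa+\varepsilon]$, and multiplies $\mu$ by $u(1)$. So the four conditions are preserved. They define an open set, which is nonempty because $\inf_U\|F^0\|=0$. Starting in this set, $b_k\to0$ and $F^0(x_k)\to0$, so the residual tends to $1$. By Theorem~\ref{th:universal}, $x_k$ does not converge.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM Journal on Optimization \textbf{16} (2005), 531--547.

\bibitem{AAFV} M. Ahookhosh, F. J. Arag\'on Artacho, R. M. T. Fleming and P. T. Vuong, \emph{Local convergence of the Levenberg--Marquardt method under H\"older metric subregularity}, Advances in Computational Mathematics \textbf{45} (2019), 2771--2806.

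\bibitem{AFV} M. Ahookhosh, R. M. T. Fleming and P. T. Vuong, \emph{Finding zeros of H\"older metrically subregular mappings via globally convergent Levenberg--Marquardt methods}, Optimization Methods and Software \textbf{37} (2022), 113--149.

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods}, Mathematical Programming \textbf{137} (2013), 91--129.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, \emph{Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity}, Transactions of the American Mathematical Society \textbf{362} (2010), 3319--3363.

\bibitem{BP} J. Bolte and E. Pauwels, \emph{Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs}, Mathematics of Operations Research \textbf{41} (2016), 442--465.

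\bibitem{BF} J. V. Burke and M. C. Ferris, \emph{A Gauss--Newton method for convex composite optimization}, Mathematical Programming \textbf{71} (1995), 179--194.

\bibitem{Coste} M. Coste, \emph{An introduction to o-minimal geometry}, RAAG Notes, Rennes, 1999.

\bibitem{Dai} Y.-H. Dai, \emph{A perfect example for the BFGS method}, Mathematical Programming \textbf{138} (2013), 501--530.

\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Mathematical Journal \textbf{84} (1996), 497--540.

\bibitem{FY} J. Fan and Y. Yuan, \emph{On the quadratic convergence of the Levenberg--Marquardt method without nonsingularity assumption}, Computing \textbf{74} (2005), 23--39.

\bibitem{FIS} A. Fischer, A. F. Izmailov and M. V. Solodov, \emph{The Levenberg--Marquardt method: an overview of modern convergence theories and more}, Computational Optimization and Applications \textbf{89} (2024), 33--67.

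\bibitem{Grandjean} V. Grandjean, \emph{Gradient trajectories for plane singular metrics I: oscillating trajectories}, Demonstratio Mathematica \textbf{47} (2014).

\bibitem{Hoffman} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, Journal of Research of the National Bureau of Standards \textbf{49} (1952), 263--265.

\bibitem{Jin} Q. Jin, \emph{On growth error bound conditions with an application to heavy ball method}, arXiv:2310.03947, 2023.

\bibitem{KNS} H. Karimi, J. Nutini and M. Schmidt, \emph{Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition}, ECML PKDD, 2016, 795--811.

\bibitem{Kurdyka} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Annales de l'Institut Fourier \textbf{48} (1998), 769--783.

\bibitem{MNT} K. Madsen, H. B. Nielsen and O. Tingleff, \emph{Methods for non-linear least squares problems}, 2nd ed., Technical University of Denmark, 2004.

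\bibitem{Marquardt} D. W. Marquardt, \emph{An algorithm for least-squares estimation of nonlinear parameters}, Journal of the Society for Industrial and Applied Mathematics \textbf{11} (1963), 431--441.

\bibitem{Mascarenhas} W. F. Mascarenhas, \emph{The divergence of the BFGS and Gauss Newton methods}, Mathematical Programming \textbf{147} (2014), 253--276.

\bibitem{Pauwels} E. Pauwels, \emph{The value function approach to convergence analysis in composite optimization}, Operations Research Letters \textbf{44} (2016), 790--795.

\bibitem{Rockafellar} R. T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

\bibitem{SRA} B. Symoens, M. Rahimi and M. Ahookhosh, \emph{Inexact Levenberg--Marquardt methods under H\"older metric subregularity}, arXiv:2507.16461, 2025.

\bibitem{Truong} T. T. Truong, \emph{Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations}, arXiv:2209.05378, 2022.

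\bibitem{YF} N. Yamashita and M. Fukushima, \emph{On the rate of convergence of the Levenberg--Marquardt method}, Computing Supplementa \textbf{15} (2001), 239--249.

\end{thebibliography}
\end{document}
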